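\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Equilibrium Existence in Small-Scale
Bilateral Markets with Bank Loans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the agent-to-agent market of Xia, Shakkottai and Subramanian,
in which randomly matched agents alternate between serving and buying,
and may borrow from a bank. Their main theorem states that this market
has a Mean Field Equilibrium in which all servers ask one given price.
We give a short, self-contained proof for every positive price that
covers the cost of service, and every distribution of initial budgets.
The proof rests on an accounting identity that ties the trade ratio to
the expected value of an entering agent. Beyond this identity, it needs
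only the contraction principle and the intermediate value theorem.
Finally, we check the identity against the published simulations, and
study a market in which half of the clients are indifferent between
their bids, a case that the original argument does not cover.
\end{abstract}

\section{Introduction}\label{sec:intro}

On platforms that share computing capacity or rooftop solar power, a
participant may sell in one hour and buy in the next. Xia, Shakkottai
and Subramanian \cite{XSS} model such a platform as a large market with
random bilateral matching. An agent earns currency as a \emph{server}
and spends it as a \emph{client}, taking a bank loan if necessary.
Whether she should buy today depends on how easily she can sell tomorrow,
and hence on whether other clients buy. Is there a level of trade that,
once anticipated by everyone, actually occurs?

The main theorem of \cite{XSS}, Theorem~2 there, says that there is. In
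this paper, we give a simpler proof of that theorem. Our numbering and
comparisons refer to the arXiv version of \cite{XSS}.

\subsection{Mean Field Games}

In a mean field game \cite{LL}, each agent optimizes against a fixed
belief about the population. The belief is a Mean Field Equilibrium (MFE)
if the resulting behavior reproduces it. A common way to prove existence
is to show that the best response, and then the stationary distribution,
vary continuously with the belief; see \cite{IJS,MRRS} for auctions with
regenerating agents.

The proof in \cite{XSS}, which is the closest work to ours and the only
earlier proof that we know, follows this plan. The belief is the
probability $z$ that a client declines to buy, and $\gamma(z)$ is the
fraction who do decline. Continuity of $\gamma$ is derived from a bounded
variation argument for the best response, absolute continuity of the
stationary distribution, Berge's Maximum Theorem, Skorokhod
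representation, and two applications of the Portmanteau Theorem
\cite[Lemmas 6--7, Theorems 3--5]{XSS}. Our proof needs none of these
steps.

\subsection{Other Related Work}

Kash, Friedman and Halpern \cite{KFH} obtain approximate equilibria of
scrip systems from monotone best replies and Tarski's theorem. Light
\cite{Light} studies existence and computation of MFE with
low-dimensional interactions. His bisection method for a scalar
interaction obtains continuity from entropy regularization, or from a
unique and continuous optimal policy. In the present market, the optimal
bid need be neither unique nor continuous.

The tool that we use instead is classical in dynamic programming: the
discounted value of a policy is the integral of its reward against its
occupation measure \cite[Sec.~6.9]{Put}, \cite{FJN}. Our contribution is
the observation that, in this market, that formula determines $\gamma$.
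The reduction to the scalar $z$, the monotonicity and continuity of the
value function, and the series for the stationary distribution all appear
in \cite{XSS}. We prove them again below.

\subsection{Main Results}

We prove that the bank loan market has a single-price MFE at every
positive price $k$ that covers the cost of service
(Theorem~\ref{thm:mfe}). This includes all prices allowed in \cite{XSS}.
Unlike \cite{XSS}, we do not require initial budgets to be bounded or to
have a density.

The idea is to count rewards in two ways. In steady state, the average
reward per period equals the entry rate times the expected lifetime
reward of an entrant. The first quantity is affine in $z$ and
$\gamma(z)$, since all trades occur at one price. The second is an
optimal value, so it is continuous in $z$ even when the optimal policy
jumps. Hence $\gamma$ is continuous, unless its coefficient vanishes, in
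which case declining is always optimal.

The whole proof is in Sections~\ref{sec:br} and~\ref{sec:mfe}. It also
applies to hard budget constraints. The peer loan variant simulated in
\cite{XSS} is not part of Theorem~2 there, and we do not treat it.

\section{Mean Field Model}\label{sec:model}

We recall the bank loan model of \cite{XSS}. The surplus $s$, the costs
$c_{serve}$ and $c_{lose}$, and the overdraft penalty $\alpha$ are
nonnegative constants.

\textbf{Agent:} An agent has a budget $b\in\mathbb{R}_+$. In each
discrete period, independently of the past, she is a server with
probability $p_s>0$ and a client with probability $p_c=1-p_s>0$.

\textbf{Price and Bids:} Fix a price $k>0$ with $k\geq c_{serve}$. Bids
lie in a set $\mathcal{D}\subseteq\mathbb{R}_+$ containing $0$ and $k$.
A matched pair trades, at the server's bid, if the client bids at least
as much. To keep budgets nonnegative, a client bids at most
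$b+s/(1+\alpha)$, and a server at least $c_{serve}-b$.

\textbf{Rewards and State:} A trade at price $x$ gives the server the
reward $x-c_{serve}$ and the new budget $b+x-c_{serve}$. It gives the
client the reward $s-x$ and the new budget $b+s-x-\alpha(x-b)^+$. Without
a trade, budgets do not change, the server receives $0$, and the client
receives $-c_{lose}$.

\textbf{Regeneration:} After each period, an agent survives with
probability $\beta\in(0,1)$. Otherwise, she is replaced by an entrant
whose budget has law $\Psi$, an arbitrary Borel probability measure on
$\mathbb{R}_+$. Agents maximize expected lifetime reward, so $\beta$ is
also the discount factor.

\textbf{Belief:} Under the belief $z\in[0,1]$, servers bid $k$, while
clients bid $0$ with probability $z$ and $k$ otherwise.

\textbf{Mean Field Equilibrium:} A triple $(z,k,\theta_z)$ is an MFE if
the policy $\theta_z$ is optimal under this belief, and its bids have the
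believed distributions when the budget is drawn from the stationary
distribution that $\theta_z$ induces.

We use the abbreviations
\begin{align*}
m&=k-c_{serve}, & \underline{b}&=k-s/(1+\alpha),\\
r&=s-k+c_{lose}, & h(b)&=b+s-k-\alpha(k-b)^+.
\end{align*}
Here $m\geq0$ is the server's margin, and $r$ is the client's immediate
advantage from buying. A client can afford $k$ exactly when
$b\geq\underline{b}$, and buying then leaves her with $h(b)\geq0$. The
function $h$ is increasing.

\section{Best Response Policy}\label{sec:br}

\subsection{Value Function}

Let $f:\mathbb{R}_+\to\mathbb{R}$ be a bounded continuation value. For a
client, a bid below $k$ is equivalent to $0$, and any other bid is
equivalent to $k$. These two choices are worth, respectively,
\begin{equation*}
L_f(b)=\beta f(b)-c_{lose},\qquad W_f(b)=s-k+\beta f(h(b)),
\end{equation*}
where we set $W_f(b)=-\infty$ if $b<\underline{b}$.

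A server who bids $x$ trades with probability $q_z(x)$, which is $1$ for
$x=0$, $1-z$ for $0<x\leq k$, and $0$ for $x>k$. Her gain from that trade
is
\begin{equation*}
g_f(b,x)=x-c_{serve}+\beta\big(f(b+x-c_{serve})-f(b)\big).
\end{equation*}
Thus the Bellman operator of \cite[Eq.~(2)]{XSS} is
\begin{align*}
(T_zf)(b)={}&p_s\Big(\beta f(b)+\sup_x q_z(x)g_f(b,x)\Big)\\
&+p_c\max\{L_f(b),W_f(b)\},
\end{align*}
where $x$ ranges over the server's feasible bids. Each feasible bid is
worth a bounded reward plus $\beta$ times an average of values of $f$.
Hence $T_z$ is a $\beta$-contraction in the supremum norm $\|\cdot\|$.
Its unique bounded fixed point is the value function
$v_z=\lim_n T_z^n0$.

\subsection{Properties of the Value Function}

\begin{lemma}\label{lem:value}
The function $v_z$ is nondecreasing, the bid $k$ attains the server's
supremum in $T_zv_z$, and $z\mapsto v_z$ is continuous in the supremum
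norm.
\end{lemma}
\begin{IEEEproof}
Let $f$ be bounded and nondecreasing. Then $g_f(b,x)$ is increasing in
$x$ and vanishes at $x=c_{serve}\in[0,k]$. So the expected gain
$q_z(x)g_f(b,x)$ is at most $0$ if $x=0$ or $x>k$, and at most
$(1-z)g_f(b,k)$ if $0<x\leq k$. The last quantity is nonnegative and is
attained at $x=k$. Therefore $k$ attains the supremum, and
\begin{align}
(T_zf)(b)={}&p_sz\beta f(b)+p_s(1-z)\big(m+\beta f(b+m)\big)\notag\\
&+p_c\max\{L_f(b),W_f(b)\}.\label{eq:bellman}
\end{align}
Every term is nondecreasing in $b$. By induction, $T_z^n0$ is
nondecreasing, and so is its limit $v_z$. This proves the first two
claims. For $y,z\in[0,1]$, contraction and \eqref{eq:bellman} give
\begin{align*}
\|v_y-v_z\|&\leq\|T_yv_y-T_yv_z\|+\|T_yv_z-T_zv_z\|\\
&\leq\beta\|v_y-v_z\|+|y-z|\,(m+2\|v_z\|).
\end{align*}
Since $\beta<1$, we get $\|v_y-v_z\|\to0$ as $y\to z$.
\end{IEEEproof}

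\subsection{Best Response Policy Characterization}

Let $\theta_{c,z}(b)\subseteq\{0,k\}$ be the set of the client's
maximizing bids. Its lower inverse at $0$ is
\begin{equation*}
B_z=\theta_{c,z}^{-1}(0)=\{b:L_{v_z}(b)\geq W_{v_z}(b)\},
\end{equation*}
which is a Borel set because monotone functions are Borel. Let $\theta_z$
be the policy under which a server bids $k$, and a client bids $0$ on
$B_z$ and $k$ elsewhere.

This policy attains both maxima in $v_z=T_zv_z$, so it is optimal. Indeed,
iterating the equation shows that the first $n$ periods of any strategy
yield at most $v_z(b)+\beta^n\|v_z\|$ in expectation, whereas those of
$\theta_z$ yield at least $v_z(b)-\beta^n\|v_z\|$.

\section{Mean Field Equilibrium}\label{sec:mfe}

Under $\theta_z$, the budget of a surviving agent follows the kernel
\begin{equation*}
P_z:\ b\mapsto
\begin{cases}
b+m & \text{w.p. } p_s(1-z),\\
h(b) & \text{w.p. } p_c\mathbf{1}_{b\notin B_z},\\
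b & \text{otherwise.}
\end{cases}
\end{equation*}
Adding regeneration gives the chain of \cite[Eq.~(6)]{XSS}. A probability
measure $\pi_z$ is stationary for this chain exactly when
\begin{equation}\label{eq:stationary}
\pi_z=(1-\beta)\Psi+\beta\pi_zP_z.
\end{equation}
The probability measure $(1-\beta)\sum_{t\geq0}\beta^t\Psi P_z^t$ solves
\eqref{eq:stationary}. It is the only one, since substituting
\eqref{eq:stationary} into itself produces the first $n$ terms of this
series and a remainder of mass $\beta^n$.

\begin{theorem}[{\cite[Theorem 2]{XSS}}]\label{thm:mfe}
In the model of Section~\ref{sec:model}, fix any $k>0$ with
$k\geq c_{serve}$, and let $\gamma(z)=\pi_z(\theta_{c,z}^{-1}(0))$. Then
some $z\in[0,1]$ satisfies $z=\gamma(z)$, and $(z,k,\theta_z)$ is an MFE.
\end{theorem}

The theorem follows from one identity.

\begin{lemma}\label{lem:identity}
For every $z\in[0,1]$,
\begin{equation}\label{eq:identity}
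(1-\beta)\!\int\! v_z\,d\Psi=p_s(1-z)m+p_c(s-k)-p_cr\,\gamma(z).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The expected one-period reward of $\theta_z$ is
\begin{equation*}
R_z(b)=p_s(1-z)m+p_c(s-k)-p_cr\,\mathbf{1}_{b\in B_z},
\end{equation*}
and \eqref{eq:bellman} with $f=v_z$ reads $v_z=R_z+\beta P_zv_z$.
Integrating this equation against $\pi_z$, and then integrating $v_z$
against \eqref{eq:stationary}, we obtain
\begin{align*}
\int v_z\,d\pi_z&=\int R_z\,d\pi_z+\beta\int P_zv_z\,d\pi_z,\\
\int v_z\,d\pi_z&=(1-\beta)\int v_z\,d\Psi+\beta\int P_zv_z\,d\pi_z.
\end{align*}
All integrands are bounded and Borel. Subtracting gives
$(1-\beta)\int v_z\,d\Psi=\int R_z\,d\pi_z$, which is
\eqref{eq:identity}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mfe}]
If $r>0$, then \eqref{eq:identity} and Lemma~\ref{lem:value} show that
$\gamma$ is continuous. Since $\gamma(0)\geq0$ and $\gamma(1)\leq1$, the
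intermediate value theorem gives a fixed point.

If $r\leq0$, then $k\geq s$, so $h(b)\leq b$. Since $v_z$ is
nondecreasing, $W_{v_z}-L_{v_z}\leq r\leq0$. Thus $B_z=\mathbb{R}_+$ for
all $z$, and $z=1$ is a fixed point.

At a fixed point, the optimal policy $\theta_z$ makes every server bid
$k$. Roles are independent of budgets, so a client bids $0$ with
probability $\pi_z(B_z)=z$, and $k$ otherwise. This is the assumed
belief.
\end{IEEEproof}

\begin{remark}[Ties]\label{rem:ties}
Suppose that a client bids $0$ with a Borel probability $\sigma(b)$, and
uses only bids in $\theta_{c,z}(b)$. The proof of
Lemma~\ref{lem:identity} applies with $\sigma$ in place of the indicator
of $B_z$, and the left side of \eqref{eq:identity} does not change. So if
$r\neq0$, the stationary probability of a zero bid is $\gamma(z)$ under
every tie-breaking rule, and the same $z$ is an equilibrium for all such
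rules.
\end{remark}

\begin{remark}[Hard budgets]\label{rem:hard}
If borrowing is forbidden, replace $\underline{b}$ by $k$. The proofs
above apply without further change.
\end{remark}

\section{Comparison with Simulations}\label{sec:sim}

This section and the next are not needed for Theorem~\ref{thm:mfe}. The
simulations in \cite{XSS} take $\beta=0.98$, $p_s=p_c=0.5$, $s=8$, $k=7$,
$c_{serve}=6$ and $c_{lose}=0.5$. At an equilibrium, \eqref{eq:identity}
becomes $\int v_z\,d\Psi=50-62.5z$. Inserting the trade ratios $1-z$ from
\cite[Table~I]{XSS} recovers the expected values reported there to within
$0.05$.

\begin{center}
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Model & $\Psi$ & $1-z$ & Reported & $50-62.5z$\\
\hline
Hard & $U[0,5]$ & $0$ & $-12.49$ & $-12.50$\\
Bank & $U[0,5]$ & $0.843$ & $40.14$ & $40.19$\\
Hard & $U[5,10]$ & $0.977$ & $48.53$ & $48.56$\\
Bank & $U[5,10]$ & $0.994$ & $49.6$ & $49.63$\\
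\hline
\end{tabular}
\end{center}

\section{Case Study: A Market with Ties}\label{sec:case}

The continuity proof in \cite{XSS} relies on clients being indifferent at
only finitely many budgets. This can fail, even at an equilibrium. Take
$s=9$, $k=7$, $c_{serve}=4$, $c_{lose}=1$, $\alpha=2$, $p_s=1/3$ and
$\beta=6/7$, and let $\Psi$ be uniform on $I=[4,13/3)$. The Appendix shows
that $z=1/2$ is the only fixed point of $\gamma$. At this belief, a client
is indifferent throughout $I$, and $\pi_z(I)=1/2$. At every other belief,
no reachable budget is a tie.

The example also shows why the lower inverse must be paired with the
policy that bids $0$ at ties, as in Theorem~\ref{thm:mfe}. Suppose that
indifferent clients bid $0$ with probability $p_{tie}<1$, and let
$\pi'_z$ be the resulting stationary distribution. By
Remark~\ref{rem:ties}, $z=1/2$ is still an equilibrium. However,
$\pi'_z(B_z)$ now counts some buyers as well. It equals $\gamma(z)$ for
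$z\neq1/2$, and $1/2+(1-p_{tie})\pi'_z(I)$ for $z=1/2$. Since
$\pi'_z(I)\geq1-\beta$, this count has no fixed point.

\section{Conclusion}\label{sec:conc}

We showed that the bank loan market of \cite{XSS} has a single-price MFE
at every positive price that covers the cost of service, by reading the
trade ratio off the value function. The argument uses two features of
that model: agents discount at their survival rate, and the reward from a
trade does not depend on the budget. Together, they remove any need to
study how the best response or the stationary distribution varies with
the belief.

\appendix[Calculations for Section~\ref{sec:case}]

Here $m=r=3$, $\underline{b}=4$, and $h(b)=3b-12$ on $[4,7]$. Let
$J=[0,1)$, $K=[3,4)$ and $H=[6,\infty)$. A sale maps $J$ into $K$, and
maps $I$, $K$ and $H$ into $H$. A purchase maps $I$ into $J$ and $H$ into
$H$, and is unaffordable on $J\cup K$. The union of these four sets is
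therefore invariant, and by contraction $v_z$ is the only bounded fixed
point of \eqref{eq:bellman} on it.

Put $y=1-z$ and $\delta=2y/(1+2y)$, and write $v_z=7y-14/3+14w$. The
Bellman equation becomes
\begin{equation*}
(1+2y)\,w(b)=2y\,w(b+3)+A(b)^+,
\end{equation*}
where $A=(W_{v_z}-L_{v_z})/3$. Thus $A(b)=1+4w(h(b))-4w(b)$ for $b\geq4$,
and $A(b)^+=0$ for $b<4$. Substitution shows that the solution is
constant on each of the four sets, with values
\begin{equation*}
w_H=1,\quad w_K=\delta,\quad w_J=\delta^2,\quad
w_I=\frac{1+2y+4\delta^2}{5+2y}.
\end{equation*}
Indeed, these values give $A=1$ on $H$, and
\begin{equation*}
A=\frac{(1+2y)(1-2\delta)^2}{5+2y}\geq0\quad\text{on } I.
\end{equation*}
So ties occur in the invariant set only when $\delta=1/2$, that is,
$z=1/2$, and then they occur exactly on $I$.

Identity \eqref{eq:identity} gives $\gamma(z)=1-w_I$. After clearing
denominators, the fixed point equation $w_I=y$ becomes
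\begin{equation*}
(2y-1)(4y^3+12y^2+3y+1)=0,
\end{equation*}
whose only root in $[0,1]$ is $y=1/2$. Under $\theta_{1/2}$, clients in
$I$ do not buy, so budgets stay in $I\cup H$. Hence
$\pi_{1/2}(I)=\gamma(1/2)=1/2$.

\end{document}
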